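# Towards the Limits of Open-World Feature Extrapolation: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The FATE model of Wu, Yang and Yan predicts with features that were never seen with a label, by passing messages linearly over a feature-data graph. We ask how much such a model can gain from these features. Suppose that $d$ randomly sampled features are seen in training and that the regression function has smoothness $s>1/2$ with respect to the graph's propagation operator. We prove that the minimax excess risk of the architecture is $\Theta(d^{-3s/(s+1)})$. The lower bound holds for every depth, width, classifier and training algorithm, and a network of width two attains it. The rate is strictly better than the $\Theta(1/d)$ available without new features, but it never reaches $d^{-3}$. The ceiling comes from the architecture: with a gate on the old feature nodes, a network attains the unrestricted optimum $\Theta(d^{-2s})$, still without re-training.

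## 1 Introduction

Deployed models often receive features that did not exist when they were trained. Wu, Yang and Yan [1] call this *open-world feature extrapolation* and address it with FATE. Instances and feature values form a bipartite graph. A graph neural network (GNN) without non-linearity spreads the trained embeddings of old features to new ones. A classifier then reads the sum of an instance's embeddings. In their experiments FATE beats a base model that ignores the new features, and it comes close to an oracle trained on all of them.

The size of this gain is unexplained. The theorem in [1] bounds the gap between test risk and proxy training risk, and makes no comparison with the base model or the oracle. A new feature also has no labels of its own, so all that is learned about it passes through the old ones. This leads to our question: *if new features are unlimited, how fast can the error of FATE fall with the number of features seen in training, and can another model do better?*

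We study the question in the random-feature model of [1]. There are three different answers. The table gives the exponent $\alpha$ in the minimax excess risk $\Theta(d^{-\alpha})$.

| Predictor | $s\le 1/2$ | $s>1/2$ | $s=1$ | $s=2$ | $s\to\infty$ |
|---|---|---|---|---|---|
| Old features only | $2s$ | $1$ | $1$ | $1$ | $1$ |
| **FATE architecture** | $2s$ | $3s/(s+1)$ | $3/2$ | $2$ | $3$ |
| Unrestricted | $2s$ | $2s$ | $2$ | $4$ | $\infty$ |

**Contributions.** 1) Our main result is the middle row. We give a training rule that attains it and an information-theoretic lower bound for the whole architecture. 2) We prove the two outer rows as benchmarks, and show that a gated linear network attains the last. 3) We transfer the upper bounds to finite tables. With $D$ features in all, labels on about $D^{(s+1)/(3s)}$ of them suffice for FATE to match the oracle's worst-case rate.

## 2 Methodology

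An instance is a point $\xi$ of a standard probability space $(\Omega,\mu)$. Its label $Y$ is square-integrable, with regression function $y(\xi)=\mathbb E[Y\mid\xi]$. Under squared loss, a predictor $\hat y$ has excess risk $\|\hat y-y\|^2$, where the norm is that of $L^2(\mu)$.

A *raw feature* is a map $f:\Omega\to\mathbb N$ with finitely many values. Raw features are drawn independently from an unknown distribution $\mathcal F$, with $f(\xi)$ jointly measurable. Training sees $d\ge2$ *old* features $f_1,\dots,f_d$. To isolate the error caused by missing features, we let instances be unlimited. The training data $\mathcal D$ are then the joint law of $(f_1(\xi),\dots,f_d(\xi),Y)$.

We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $s$.

### 2.1 Proposed Model

**Feature Representation with Operators.** Let $\Pi_fg=\mathbb E[g\mid f]$, an orthogonal projection, and write $\Pi_j=\Pi_{f_j}$. Take a feature-data graph with $D$ raw features. Mean pooling from instances to feature nodes and back applies $T_D=\frac1D\sum_{j\le D}\Pi_j$. With unlimited new features this becomes
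$$T=\mathbb E_{f\sim\mathcal F}\,\Pi_f,\qquad 0\preceq T\preceq I .$$
A *world* consists of $\Omega$, $\mu$, $\mathcal F$ and the label distribution. For $s>0$, let $\mathcal W_s$ be the class of worlds satisfying the source condition
$$y=T^sv\quad\text{for some } \|v\|\le1 .$$
For $s=1/2$, this says that $y$ is an additive model in all the features, with components of bounded mean square. Each further unit of $s$ adds one round of smoothing. Nothing is assumed about cardinalities, eigenvalue decay or conditional independence.

**Classes of Predictors.** Below, $\Phi$ is an arbitrary measurable map.

1) A *base* predictor has the form $\hat y(\xi)=\Phi(\mathcal D,f_1(\xi),\dots,f_d(\xi))$.

2) A *FATE* predictor sees every message that the old feature values send to the instance:
$$\hat y(\xi)=\Phi\Big(\mathcal D,\ \big((T^l\mathbf 1_{\{f_j=c\}})(\xi)\big)_{l\ge0,\ j\le d,\ c\in\mathbb N}\Big).\tag{1}$$

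3) An *unrestricted* predictor may use $\mathcal D$, $\xi$, and the whole unlabelled world $(\mu,\mathcal F,f_1,\dots,f_d)$.

The classes are nested. Appendix A shows that (1) contains the network of [1] with mean pooling, whatever its depth, width, classifier and training algorithm.

**A Two-Channel Network.** A very special case of (1) will be optimal. Training produces an additive function $\bar z=\sum_jw_j(f_j)$, that is, one scalar embedding for each old feature value. The network outputs
$$\hat y=q(T)\bar z,\qquad q(\sin^2\vartheta)=1-\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^{2\lceil s\rceil},\qquad L=\lceil d^{3/(4s+4)}\rceil .\tag{2}$$
Here $q$ is a polynomial, and (2) takes $O(L)$ layers of width two.

**A Gated Network.** Put $p=2s$, $K=(p+1)^p$ and $S_t=\sum_{i=1}^ti^p$. Start from $z_0=0$, compute
$$z_t=z_{t-1}+q_t(T)\,(\Pi_ty-\Pi_tz_{t-1}),\qquad q_t(\lambda)=\frac{(t\lambda)^p}{K+S_t\lambda^{p+1}},\tag{3}$$
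and output $z_d$. The difference in parentheses is formed at the nodes of $f_t$. It is sent to the instances while all other feature nodes are switched off. Apart from this gate, (3) is ordinary linear message passing, once the $q_t$ are replaced by polynomials (Appendix B.2).

### 2.2 Model Learning

**Least Squares Followed by One Averaged Pass.** The embeddings in (2) are trained in two stages. Let $m=\lfloor d/2\rfloor$, and let $P_m$ be the projection onto additive functions of $f_1,\dots,f_m$. We fit these features by least squares, visit the others once each, and average:
$$z_0=P_my,\qquad z_t=z_{t-1}+\Pi_{m+t}(y-z_{t-1}),\qquad \bar z=\frac1m\sum_{t=0}^{m-1}z_t .\tag{4}$$
Each $z_t$ is additive in the old features, and its embeddings can be computed from $\mathcal D$.

**Label Means.** The gated network only stores $\Pi_ty$, the mean label for each value of each old feature. Neither network uses a label or a training instance after deployment.

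## 3 Generalization Analysis

For each class of predictors, define
$$\mathfrak R(d,s)=\inf_{\hat y}\ \sup_{\mathcal W_s}\ \mathbb E\|\hat y-y\|^2,$$
where the expectation is over $f_1,\dots,f_d$. Randomized training cannot lower this value, by Jensen's inequality. Neither can a finite training sample, since it can be simulated from $\mathcal D$. The proofs of the next two theorems are in Appendices B and C.

**Theorem 1.** *For $s\ge1/2$ and $d\ge2$,*
$$\mathfrak R_{\rm FATE}(d,s)\asymp d^{-3s/(s+1)} .$$
*The network (2), trained by (4), attains this rate. If all raw features must be binary, the lower bound still holds up to a factor $(\log d)^{-2s}$.*

**Theorem 2.** *For $s>0$ and $d\ge2$,*
$$\mathfrak R_{\rm base}(d,s)\asymp d^{-\min(2s,1)},\qquad \mathfrak R_{\rm unrestricted}(d,s)\asymp d^{-2s}.$$
*The gated network (3) attains the second rate.*

Since the classes are nested, all three rates agree for $s\le1/2$. New features therefore improve the worst-case rate exactly when $s>1/2$. In the same range, FATE is suboptimal by a power of $d$.

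The exponent has a simple reading. The trained function $\bar z$ can be at distance of order $d^{-1/2}$ from $y$, but one round of message passing shrinks the error to $d^{-3/2}$. The part of $y$ near an eigenvalue $\lambda$ of $T$ is thus known to accuracy $d^{-3/2}/\lambda$, while discarding it costs $\lambda^s$. The two are equal at $\lambda=d^{-3/(2s+2)}$.

The lower bound shows that no classifier escapes this trade-off, because it sees the messages at one instance only. The gate forms products $\Pi_tT^l\Pi_j$. These record, over all test instances, how two old features are linked through new ones.

*Remark.* The training rule matters. Least squares on all $d$ features, followed by any polynomial filter fixed in advance, has worst-case risk $\gtrsim d^{-2}$ for large $d$ (Appendix C.2). This is suboptimal for $s>2$.

## 4 Results on Finite Tables

**Setup.** The UCI experiments of [1] reveal a random subset of a table's features in training. Accordingly, take a table with a known number $D$ of raw features, and reveal a uniformly random subset of size $d$. This subset can simulate $d$ independent uniform draws from the table: draw $d$ indices from $\{1,\dots,D\}$, and map the distinct ones into the subset by a uniformly random injection. We train on these draws and use $T_D$ in place of $T$.

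**Corollary 3.** *Let $s>1/2$.*

*1) For every table and every decomposition $y=T_D^sv+e$ with $\|v\|\le1$, the networks (2) and (3) have expected excess risks $\lesssim d^{-3s/(s+1)}+\|e\|^2$ and $\lesssim d^{-2s}+\|e\|^2$, respectively.*

*2) If the $D$ features are drawn independently from a world in $\mathcal W_s$, the risks are $\lesssim d^{-3s/(s+1)}+1/D$ and $\lesssim d^{-2s}+1/D$.*

**Results and Discussions.** The oracle is a base predictor with $d=D$, so its worst-case risk has order $1/D$. FATE matches this once $d\ge D^{(s+1)/(3s)}$. For $s=2$, labels on $\sqrt D$ features suffice, and the gated network needs only $D^{1/4}$. The corollary is proved in Appendix B.3.

## 5 Connection to Other Learning Paradigms

**Learning with Unseen Variables.** Never-labelled features can be used under a shared-subspace assumption [2] or under causal assumptions [3]. Unstable features can be reused without new labels under conditional independence [4]. Krupka and Tishby [5] treat the observed features as a random sample, and study clustering. Risebrow and Berrett [6] obtain minimax rates for missing covariates with unlabelled data, assuming that every variable occurs in some labelled sample. We know of no earlier minimax rate for the class (1).

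**Random Features and Noiseless Regression.** The $1/d$ upper bound is Maurey's sampling argument [7]. Bach [8] obtains faster rates from eigenvalue decay and optimized sampling. For rank-one projections, recovering $y$ from the $\Pi_jy$ is noiseless regression with features in the role of samples. There, Berthier, Bach and Gaillard [9] show that SGD is limited by the regularity of the design, which we do not assume. Recursion (3) is a preconditioned randomized Kaczmarz method [10]; see [11] for preconditioning in Hilbert scales. We regard Theorem 2 as a benchmark in this tradition.

**Superconvergence and Averaging.** Numerical analysts improve an approximation by bounding its error in a weak norm and then smoothing it [12, 13]. Our upper bound follows this plan. It uses backfitting [14], the telescoping identity behind Polyak–Juditsky averaging [15], and a Jackson-type filter like those of accelerated regularization [16]. What we add is the assumption-free $d^{-3}$ bound from the two stages, and the proof that the resulting exponent is optimal.

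**Limits of Graph Networks.** Linear propagation followed by a node-wise classifier is a graph-augmented MLP. Chen, Chen and Bruna [17] separate such models from general GNNs in expressive power. Laha, Liu and Austern [18] separate convolution from attention on contaminated geometric graphs. Our separation gives exact minimax exponents, and the stronger network is itself linear. The proof uses Le Cam's two-point method [19].

## 6 Conclusion

For $s>1/2$, linear message passing over the feature-data graph improves the minimax rate from $d^{-1}$ to exactly $d^{-3s/(s+1)}$. A gate on the old features removes the remaining gap.

**Limitations.** The results concern squared loss, unlimited instances and the worst case over $\mathcal W_s$. The filters use knowledge of $s$. We have not optimized the depth of the gated network, and we report no experiments.

## Appendix A. Derivation of the Model Function

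Consider Eq. (2) of [1] with mean pooling and a linear combination step. Layer $l$ replaces each node's state by $A_l$ times that state plus $B_l$ times the mean state of its neighbours. Old feature nodes start at their embeddings $w^{(0)}_{f,c}$, and all other nodes start at zero. Put $z(\xi)=\sum_{j\le d}w^{(0)}_{f_j,f_j(\xi)}$.

By induction, after $l$ layers the instance $\xi$ has state $g_l(\xi)/D$, and the feature node $(f,c)$ has state $C_lw^{(0)}_{f,c}+\mathbb E[h_l\mid f=c]/D$. Here $C_0=I$, $g_0=h_0=0$ and
$$C_l=A_lC_{l-1},\qquad h_l=A_lh_{l-1}+B_lg_{l-1},\qquad g_l=A_lg_{l-1}+B_l(C_{l-1}z+T_Dh_{l-1}).$$
The classifier receives the sum of an instance's feature states, which is $C_lz+T_Dh_l$. This is a linear combination of the functions $T_D^iz$, with coefficients independent of $D$.

As $D\to\infty$, the law of large numbers gives $T_D^iz\to T^iz$ in mean square, so the limiting predictor has the form (1). For a continuous classifier, Fatou's lemma shows that our lower bound also applies to the limit inferior of the finite-$D$ risks.

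Conversely, a channel with $A_l=0$ and $B_l=1$ delivers $T_D^iz$ after $2i$ layers. A second channel can accumulate any linear combination of these. This realizes (2).

## Appendix B. Analysis of the Training Algorithms

For fixed $r$ we have $\mathbb E\|\Pi_fr\|^2=\langle r,Tr\rangle$, and therefore
$$\mathbb E\|(\Pi_f-T)r\|^2\le\mathbb E\|\Pi_fr\|^2=\langle r,Tr\rangle.\tag{5}$$

### B.1 The two-channel network

**Lemma 4.** *In every world of $\mathcal W_s$ and for every $m\ge1$, $\ \mathbb E\|y-P_my\|^2\le m^{-\min(2s,1)}$.*

*Proof.* Let $g=(T+I/m)^{-1}y$. The additive function $\frac1m\sum_{j\le m}\Pi_jg$ has mean $Tg=y-g/m$. By (5), its expected squared distance from $y$ is at most
$$\|g\|^2/m^2+\langle g,Tg\rangle/m=\langle y,(I+mT)^{-1}y\rangle\le\sup_{0\le\lambda\le1}\frac{\lambda^{2s}}{1+m\lambda}\le m^{-\min(2s,1)}.\qquad\square$$

Taking $m=d$ gives the base upper bound in Theorem 2.

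**Lemma 5.** *For $s\ge1/2$, the output of (4) satisfies $\mathbb E\|T(y-\bar z)\|^2\le9m^{-3}$.*

*Proof.* The residuals $r_t=y-z_t$ obey $r_t=(I-\Pi_{m+t})r_{t-1}$. Hence
$$mT(y-\bar z)=\sum_{t=1}^mTr_{t-1}=(r_0-r_m)+\sum_{t=1}^m(T-\Pi_{m+t})r_{t-1}.$$
The first term has norm at most $2\|r_0\|$. The last sum is a martingale. By (5) and Pythagoras, its mean square is at most
$$\sum_t\mathbb E\|\Pi_{m+t}r_{t-1}\|^2=\sum_t\mathbb E\big(\|r_{t-1}\|^2-\|r_t\|^2\big)\le\mathbb E\|r_0\|^2 .$$
Minkowski's inequality and Lemma 4 give $m^2\,\mathbb E\|T(y-\bar z)\|^2\le9\,\mathbb E\|r_0\|^2\le9/m$. $\square$

**Upper bound in Theorem 1.** Define $F(\sin^2\vartheta)=\sin^2(L\vartheta)/(L^2\sin^2\vartheta)$. This is a polynomial of degree $L-1$, with $F(0)=1$ and $0\le F(\lambda)\le\min\{1,(L^2\lambda)^{-1}\}$ on $[0,1]$. Markov's inequality for polynomials gives $|F'|\le2L^2$ there. Since $q=1-F^{\lceil s\rceil}$,
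$$0\le q(\lambda)\le\min\{1,\ 2\lceil s\rceil L^2\lambda\},\qquad \lambda^s(1-q(\lambda))\le L^{-2s}.$$
Write
$$y-\hat y=(I-q(T))y+q(T)(y-\bar z).\tag{6}$$
Lemma 5 now gives
$$\mathbb E\|y-\hat y\|^2\lesssim L^{-4s}+L^4d^{-3}\lesssim d^{-3s/(s+1)}.$$

The right side of (6) is a linear map of $y$ with norm at most $2$, because $\|y-\bar z\|\le\|y\|$. So for $y=T^sv+e$ the bound becomes $\lesssim d^{-3s/(s+1)}+\|e\|^2$. $\square$

### B.2 The gated network

We prove that $y=T^sv+e$ with $\|v\|\le1$ implies $\mathbb E\|y-z_d\|^2\lesssim d^{-2s}+\|e\|^2$.

First, $0\le q_t\le1$. Indeed, $S_t\ge t^{p+1}/(p+1)$, and $u^p\le K+u^{p+1}/(p+1)$ for all $u\ge0$, as one sees by considering $u\le p+1$ and $u>p+1$.

Split $e$ at the point $1/d$ of the spectrum of $T$, and absorb the upper part into $v$. This gives $y=T^sv'+e'$ with
$$\|v'\|\le1+d^s\|e\|,\qquad\|e'\|\le\|e\|,\qquad\langle e',Te'\rangle\le\|e\|^2/d.$$

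Let $r_t=T^sv'-z_t$, which lies in the range of $T^s$. On that range, define the quadratic form of $W_t=KT^{-p}+S_tT$, and put $V_t=\langle r_t,W_tr_t\rangle$. As functions of $\lambda>0$, we have $W_tq_t=t^p$. With $g=\Pi_t(r_{t-1}+e')$, the update is $r_t=r_{t-1}-q_t(T)g$. Therefore
$$\begin{aligned}V_t&=V_{t-1}+t^p\big(\langle r_{t-1},Tr_{t-1}\rangle-2\langle r_{t-1},g\rangle+\langle g,q_t(T)g\rangle\big)\\&\le V_{t-1}+t^p\big(\langle r_{t-1},Tr_{t-1}\rangle-\|\Pi_tr_{t-1}\|^2+\|\Pi_te'\|^2\big).\end{aligned}$$
The first two terms in the last bracket cancel in expectation. Summing over $t$ gives $\mathbb EV_d\le K\|v'\|^2+d^p\|e\|^2$. Also $V_d\ge d^p\|r_d\|^2$, because $q_d\le1$. Since $y-z_d=r_d+e'$, the bound follows.

Finally, replace each $q_t$ by a Bernstein polynomial within uniform distance $2^{-d}d^{-s-1}$ of it. These polynomials also take values in $[0,1]$. The residual is obtained by applying the $d$ operators $I-q_t(T)\Pi_t$ to $y$, and each has norm at most $2$. So the output changes by at most $d^{-s}\|y\|$, and the bound survives. $\square$

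### B.3 Proof of Corollary 3

Part 1 is B.1 and B.2, with $\mathcal F$ uniform on the table. For part 2, condition on the table and take $e=(T^s-T_D^s)v$. It suffices to prove $\mathbb E\|e\|^2\lesssim1/D$.

Let $a=s/\lceil s\rceil\in(1/2,1]$. We claim that $\mathbb E\|(T_D^a-T^a)w\|^2\lesssim\|w\|^2/D$ for every fixed $w$. For $a=1$ this follows from (5). For $a<1$, use
$$T_D^a-T^a=\frac{\sin\pi a}{\pi}\int_0^\infty u^a(T_D+u)^{-1}(T_D-T)(T+u)^{-1}\,du .$$
By (5), the integrand applied to $w$ has root mean square at most $D^{-1/2}u^{a-1}\min(u^{-1/2},u^{-1})\|w\|$. This is integrable, which proves the claim. Now apply it to each term of
$$T_D^s-T^s=\sum_{i=0}^{\lceil s\rceil-1}T_D^{ia}\,(T_D^a-T^a)\,T^{s-(i+1)a}.$$
The left factors are contractions, and the right factors are deterministic contractions. $\square$

## Appendix C. Lower Bounds on the Generalization Error

### C.1 Categorical features with linear eigenfunctions

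Let $\xi$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, where $n\ge3$. Put $\ell_w(\xi)=w\cdot\xi$, so that $\|\ell_w\|=|w|$.

**Lemma 6.** *There is a random quantizer $Q$, with finitely many values, that has the following property. Let $x$ be any random unit vector independent of $Q$, and let $\Sigma=\mathbb E\,xx^\top$. Then the features $f(\xi)=Q(x\cdot\xi)$ satisfy $T\ell_w=\frac12\ell_{\Sigma w}$. There is also a binary $Q$ for which this holds with some $\chi\gtrsim1/\log n$ in place of $\frac12$.*

*Proof.* The variable $Z=x\cdot\xi$ has a log-concave density, proportional to $(n-z^2)^{(n-3)/2}$ on $(-\sqrt n,\sqrt n)$. Let $m_Q(z)$ be the mean of $Z$ on the cell of $Q$ containing $z$. For fixed $x$, symmetry gives $\mathbb E[\xi\mid Z]=Zx$, so $\Pi_f\ell_w=(w\cdot x)\,m_Q(Z)$. It therefore suffices to arrange $\mathbb E_Qm_Q(z)=z/2$. As $m_Q(Z)$ has mean zero, we only need to match derivatives.

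Consider a grid of mesh $h$ with a uniformly random shift. Put $M(a)=\mathbb E[Z\mid a<Z\le a+h]$. The average of $m_Q(z)$ is $\frac1h\int_{z-h}^zM(a)\,da$, with derivative $g_h(z)=(M(z)-M(z-h))/h$. By log-concavity, the law of $Z-a$ given $a<Z\le a+h$ decreases with $a$ in likelihood-ratio order. So $M(a)-a$ is non-increasing, and $0\le g_h\le1$. By continuity of the density, $g_h\to1$ pointwise as $h\to0$.

A single threshold at $b$ gives a step function with jump
$$J(b)=\mathbb E[Z\mid Z>b]-\mathbb E[Z\mid Z\le b]\ge\max(|b|,\mathbb E|Z|)\ge\max(|b|,3^{-1/2}).$$
The last step is Hölder's inequality, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$.

Now let $Q$ be the random grid with probability $1/2$. Let it be a threshold at $b\in(-\sqrt n,\sqrt n)$ with density $(1-g_h(b))/(2J(b))$. For small $h$ this density has total mass at most $1/2$, by dominated convergence. With the remaining probability, let $Q$ be constant. The derivative of $\mathbb E_Qm_Q$ is then $g_h/2+(1-g_h)/2=1/2$.

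For the binary version, use only a threshold, with density $\chi/J(b)$. Here $1/\chi=\int db/J(b)\lesssim\log n$. $\square$

### C.2 The two benchmarks

**Unrestricted predictors.** Let $\xi$ be uniform on $\{\pm1\}^{2d}$, and let each feature reveal one uniformly random coordinate. Both labels $Y=\pm(2d)^{-s}\xi_1$ give worlds in $\mathcal W_s$. With probability at least $1/2$, no old feature reveals $\xi_1$. The two worlds then give identical inputs to the predictor. So the risk in one of them is at least $\frac12(2d)^{-2s}$.

**Base predictors.** Apply Lemma 6 with $n=2d+1$. Let $x$ be uniform on the vectors $(e_0+e_i)/\sqrt2$, $1\le i\le2d$, where the $e_i$ are orthonormal. Their mean $\bar x$ satisfies $x\cdot\bar x=|\bar x|^2\in[\frac12,1]$ for every $x$. Hence $\ell_{\bar x}$ is an eigenfunction of $T$, with eigenvalue $\lambda\in[\frac14,\frac12]$. So $Y=4^{-s}\ell_{\bar x}$ gives a world in $\mathcal W_s$.

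Let $\mathcal I$ be a set of $d$ indices containing all those drawn, and put $w=e_0-\sum_{i\in\mathcal I}e_i$. Reflection along $w$ fixes the old features. So every function of them is orthogonal to $\ell_w$, and its squared error is at least
$$16^{-s}\,\frac{(w\cdot\bar x)^2}{|w|^2}=\frac{16^{-s}}{8(d+1)}.$$
This completes the proof of Theorem 2. $\square$

**The remark in Section 3.** If $Ty=\lambda y$, then projecting onto $y$ and applying Jensen's inequality gives
$$\mathbb E\|y-q(T)P_dy\|^2\ge\|y\|^2\big(1-q(\lambda)(1-\varepsilon)\big)^2,\qquad\varepsilon=\mathbb E\|y-P_dy\|^2/\|y\|^2 .$$
The world just constructed has $\varepsilon\ge1/(8d+8)$. In a second world, let $\xi$ be a fair sign, let $Y=4^{-s}\xi$, and let each feature reveal $\xi$ with probability $\lambda$ and be constant otherwise. It has the same eigenvalue, and its value of $\varepsilon$ is $\varepsilon'\le(3/4)^d$. Whatever $q(\lambda)$ is, one of $|1-q(\lambda)(1-\varepsilon)|$ and $|1-q(\lambda)(1-\varepsilon')|$ is at least $(\varepsilon-\varepsilon')/2$. $\square$

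### C.3 A random Gram matrix hides small shifts

**Lemma 7.** *Let $R$ be the Gram matrix of $d\ge2$ independent uniform unit vectors $u_1,\dots,u_d$ in $\mathbb R^{2d+2}$. For every symmetric $\Delta$ with zero diagonal, the total variation distance satisfies*
$$\mathrm{TV}(R,R+\Delta)\le\sqrt d\,\|\Delta\|_F .$$

*Proof.* For $d$ uniform unit vectors in dimension $N\ge d$, the entries $(R_{ij})_{i<j}$ have density proportional to $(\det R)^{(N-d-1)/2}\mathbf 1_{\{R\succ0\}}$. This is the null law of a sample correlation matrix [20, §5.1]. In our case the exponent is $(d+1)/2>1$, so the density $\psi$ is continuously differentiable on the whole space.

The score of the entry $ij$ is $(d+1)(R^{-1})_{ij}$. Scores of distinct entries are orthogonal: flip the sign of a vector whose index occurs in just one of the two entries.

To find their common second moment, project $u_1,u_2$ onto the orthogonal complement of $u_3,\dots,u_d$, which has dimension $d+4$. Call the projections $v_1,v_2$, and let $\tau$ be their cosine. The Schur complement formula gives
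$$(R^{-1})_{12}=-\frac{\tau}{|v_1||v_2|(1-\tau^2)} .$$
The variables $|v_1|,|v_2|,\tau$ are independent, and $\tau$ has density proportional to $(1-\tau^2)^{(d+1)/2}$. Beta integrals give
$$\mathbb E|v_i|^{-2}=\frac{2d}{d+2},\qquad\mathbb E\frac{\tau^2}{(1-\tau^2)^2}=\frac{d+2}{(d+1)(d-1)} .$$
So each score has second moment $\frac{4d^2(d+1)}{(d+2)(d-1)}\le8d$. Integrating along the shift and applying Cauchy–Schwarz,
$$\mathrm{TV}\le\frac12\int|\partial_\Delta\psi|\le\frac12\Big(8d\sum_{i<j}\Delta_{ij}^2\Big)^{1/2}=\sqrt d\,\|\Delta\|_F.\qquad\square$$

### C.4 Lower bound in Theorem 1

The construction has three blocks. The middle block carries a sign that the prediction needs. The first block absorbs the effect of this sign on the feature-label correlations. Doing so perturbs the feature-feature correlations, and the last block hides that perturbation by Lemma 7.

**Step 1: the worlds.** Let $k=\lceil d^{3/(2s+2)}\rceil$. Write $\mathbb R^n=E_0\oplus E_1\oplus E_2$, with dimensions $6$, $k$ and $2d+3$. Superscripts indicate blocks. Apply Lemma 6 to
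$$x=(x^0+x^1+x^2)/\sqrt3,$$
where the $x^i$ are independent uniform unit vectors in $E_i$. On linear functions from $E_0$ and $E_1$, the operator $T$ acts as $1/36$ and $1/(6k)$.

The label is $Y=\ell_\beta$ with $\beta=\beta^0+\beta^1$. We draw $\beta^0\in E_0$ and $\beta^1\in E_1$ independently and uniformly, subject to
$$|\beta^0|=\tfrac12\,36^{-s},\qquad|\beta^1|=\kappa\,(6k)^{-s},\qquad\kappa=6^{-s}/1500 .$$
Every such world is in $\mathcal W_s$. It suffices to bound from below the squared error averaged over $\beta$, the old features $(x_j,Q_j)$, and a test instance $\xi$.

**Step 2: what the classifier sees.** By rotation invariance of $\mu$, the training data $\mathcal D$ are determined by the $Q_j$ and the inner products $x_i\cdot x_j$ and $x_j\cdot\beta$. Here we use that $|\beta|$ is constant.

The laws of $x$ and $\xi$ are invariant under $O(E_0)\times O(E_1)\times O(E_2)$, so $T$ commutes with this group. A message $(T^l\mathbf 1_{\{f_j=c\}})(\xi)$ is therefore unchanged when one group element acts on both $x_j$ and $\xi$. Each $x_j^i$ has unit length. So all messages from $f_j$, at all depths, are determined by $Q_j$, $\xi$ and the three numbers $x_j^i\cdot\xi^i$.

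**Step 3: reduction to one sign.** Put $\hat\xi^i=\xi^i/|\xi^i|$ and decompose
$$\beta^0=\zeta\hat\xi^0+\eta g,\qquad\beta^1=\sigma\theta\,\hat\xi^1+\beta_\perp .$$
Here $g\perp\hat\xi^0$ is a unit vector, $\beta_\perp\perp\hat\xi^1$, and $\eta,\theta>0$ almost surely. The sign $\sigma$ is fair. Likewise write
$$x_j^0=\alpha_j\hat\xi^0+a_jg+\rho_j\omega_j,\qquad b_j=x_j^1\cdot\hat\xi^1,\qquad x_j^2=\gamma_j\hat\xi^2+(1-\gamma_j^2)^{1/2}u_j,$$
where $\rho_j=(1-\alpha_j^2-a_j^2)^{1/2}$, and $\omega_j,u_j$ are unit vectors in the respective orthogonal complements. Let $R$ be the Gram matrix of the $u_j$.

Give the classifier the extra information
$$\mathcal V=\big(\xi,\beta^0,\theta,\beta_\perp,(Q_j,x_j^1,\omega_j,\gamma_j)_{j\le d}\big).$$
Conditionally on $\mathcal V$, the sign $\sigma$, the matrix $R$ and the $d$ pairs $(\alpha_j,a_j)$ are independent. The matrix $R$ has the law in Lemma 7. Each pair consists of two coordinates of a uniform unit vector in $\mathbb R^6$, so it has density
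$$\varphi(\alpha,a)=\tfrac2\pi(1-\alpha^2-a^2)_+ .$$

Put $\delta_j=\theta b_j/\eta$ and $G_{ij}=x_i^0\cdot x_j^0$, and define
$$\tilde a_j=a_j+\sigma\delta_j,\qquad\tilde R_{ij}=R_{ij}+\frac{G_{ij}}{\sqrt{(1-\gamma_i^2)(1-\gamma_j^2)}}\quad(i<j).$$
Then
$$\sqrt3\,x_j\cdot\beta=\zeta\alpha_j+\eta\tilde a_j+x_j^1\cdot\beta_\perp,$$
$$3\,x_i\cdot x_j=x_i^1\cdot x_j^1+\gamma_i\gamma_j+\sqrt{(1-\gamma_i^2)(1-\gamma_j^2)}\;\tilde R_{ij}.$$
By Step 2, the classifier's entire input is a function of $\mathcal V$ and $(\alpha,\tilde a,\tilde R)$. Its target is
$$y(\xi)=\beta^0\cdot\xi^0+\sigma\theta|\xi^1| .$$
Let $\mathbb P_\sigma$ be the law of $(\alpha,\tilde a,\tilde R)$ given $\mathcal V$ and $\sigma$. Integrate the inequality $(z-t)^2+(z+t)^2\ge2t^2$ against the common part of $\mathbb P_+$ and $\mathbb P_-$. This gives
$$\mathbb E\big[(\hat y(\xi)-y(\xi))^2\mid\mathcal V\big]\ge\theta^2|\xi^1|^2\,\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{7}$$

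**Step 4: the sign is hidden.** We claim that if $\max_j\gamma_j^2\le1/2$, then
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le26\,d\,|\delta| .\tag{8}$$
Let $\mathbb P_0$ be the law obtained by setting $\sigma=0$. The distance $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_0)$ is at most the sum of two terms. The first is the distance between the marginals of $(\alpha,\tilde a)$. The second is the distance between the conditional laws of $\tilde R$, integrated against the minimum of the two marginal densities.

Since $\frac12\int|\partial_a\varphi|=8/(3\pi)<1$, the first term is at most $\sum_j|\delta_j|\le d|\delta|$.

For the second, fix $(\alpha,\tilde a)$ at which both densities are positive. Under $\mathbb P_0$ we have $a_j=\tilde a_j$, and under $\mathbb P_\sigma$ we have $a_j'=\tilde a_j-\sigma\delta_j$. Primes will mark quantities computed from $a'$. Since $|\rho_j^2-\rho_j'^2|\le2|\delta_j|$,
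$$\Lambda^2:=\sum_j\big|x_j^0-(x_j^0)'\big|^2\le\sum_j\delta_j^2\,(1+4\rho_j^{-2}).$$
Under $\mathbb P_0$ we have $\mathbb E\rho_j^{-2}=2$, so the right side has mean $9|\delta|^2$.

A matrix with $d$ unit rows has operator norm at most $\sqrt d$. Hence $\|G-G'\|_F\le2\sqrt d\,\Lambda$. The two conditional laws of $\tilde R$ are translates of the law of $R$. As $\gamma_j^2\le1/2$, the shift between them has Frobenius norm at most $4\sqrt d\,\Lambda$. Lemma 7 bounds their distance by $4d\Lambda$. By Cauchy–Schwarz, the second term is at most $12d|\delta|$.

Thus $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_0)\le13d|\delta|$, and the triangle inequality gives (8).

**Step 5: conclusion.** Given $\xi$, the following four $\mathcal V$-measurable events are independent. We use the fact that a coordinate of a uniform unit vector in $\mathbb R^N$ has second moment $1/N$ and fourth moment at most $3/N^2$.

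1) The event $\max_j\gamma_j^2\le1/2$ fails with probability at most $12d/(2d+3)^2\le1/2$.

2) The event $\eta\ge|\beta^0|/2$ fails with probability at most $2/9$, by Markov's inequality for $\zeta^2$.

3) The event $\sum_jb_j^2\le2d/k$ fails with probability at most $1/2$.

4) The event $\frac12\le k\theta^2/|\beta^1|^2\le24$ has probability at least $\frac1{12}-\frac1{24}$, by the Paley–Zygmund and Markov inequalities.

So their intersection has conditional probability at least $1/192$. On it,
$$d|\delta|\le\frac{14\,d^{3/2}\,|\beta^1|}{k\,|\beta^0|}=28\cdot6^s\kappa\,\frac{d^{3/2}}{k^{s+1}}\le\frac{28}{1500},$$
and (8) gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Inserting this in (7) and using $\mathbb E|\xi^1|^2=k$,
$$\mathbb E\|\hat y-y\|^2\ge\frac12\cdot\frac{|\beta^1|^2}{2k}\cdot\frac k{192}=\frac{\kappa^2(6k)^{-2s}}{768}\gtrsim d^{-3s/(s+1)} .$$

For binary features, use the binary quantizer of Lemma 6 and multiply $\beta$ by $(2\chi)^s$. The worlds remain in $\mathcal W_s$, and $\delta$ is unchanged. The final bound is multiplied by $(2\chi)^{2s}\gtrsim(\log d)^{-2s}$. This completes the proof of Theorem 1. $\square$
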